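# Minimax estimation of a distribution function under interval censoring "case 1" with strong mixing and a degenerate design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a distribution function from strongly mixing current status data when the density of the inspection times is unknown and may vanish. Under the $\mathbb L_2$ risk over weighted Besov balls, we determine the minimax rate for every polynomial mixing rate and every polynomial degree of degeneracy of the design. The bounds match up to constants, except on one critical curve where a logarithmic gap remains. For smoothness $s>1$, we give a necessary and sufficient condition, linking the design to the mixing coefficients, for the rate $n^{-2s/(2s+1)}$ to be attainable. We also construct an adaptive estimator which, under weaker assumptions, removes the logarithm from the bound of Chesneau and Willer when $s\ge1$ and improves that bound by a power of $n$ when $s<1$.

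**Key words and phrases:** Interval censoring, Strong mixing, Degenerate design, Minimax rates, Adaptive estimation, Warping.

**AMS Subject Classifications:** 62G05, 62G20, 62N01.

## 1 Introduction

Let $(X_i,U_i)_{i\in\mathbb Z}$ be a strictly stationary process with values in $[0,1]^2$, where $X_0$ is independent of $U_0$. In the interval censoring "case 1" model, one sees only
$$(\delta_i,U_i),\qquad \delta_i=\mathbf 1_{\{X_i\le U_i\}},\qquad i=1,\dots,n .$$
The target is the distribution function $F$ of $X_0$, which may have atoms. The inspection time $U_0$ has density $g$ and distribution function $G$. The loss is $\|\hat F-F\|^2=\int_0^1(\hat F-F)^2dx$.

For independent data, the cube root theory is presented in [12]. Adaptive estimators of a smooth $F$ are given in [5] and [6], and sharp constants in [11]. Regression with a vanishing design density is studied in [14] and [1].

The closest work is that of Chesneau and Willer [7]. Using warped wavelets, they obtain the rate $(\ln n/n)^{2s/(2s+1)}$ over weighted Besov balls. They assume exponential strong mixing, a bound on the joint densities of the process, and a known $g$ satisfying a reverse Hölder inequality. They leave open the treatment of an unknown design, the weakening of the dependence assumptions and the improvement of the rate.

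In other models, summable mixing coefficients are known to preserve the order of an unweighted integrated variance [22, 18], and adaptive results under $\beta$-mixing appear in [3] and [2]. More recently, [4] treats pointwise regression with an unknown design density bounded from below, under geometric mixing and bounded joint densities. In [13], nearly optimal rates under covariate shift are derived from a Bernstein-type inequality when the density ratio has moments of all orders. To our knowledge, the joint effect of slow mixing and a degenerate design on the minimax rate has not been determined.

We measure the degeneracy by $\Lambda(t)$, the largest Lebesgue measure of a set that $U_0$ visits with probability at most $t$. Write $\alpha_m$ for the mixing coefficients. We assume nothing on joint densities and do not require $g$ to be known. Our results are as follows.

- For $\Lambda(t)\lesssim t^\theta$ and $\alpha_m\lesssim m^{-a}$, we find the minimax rate for all $a>0$ and $\theta\in(0,1]$. It changes at $a\theta=1$.
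- If $a\theta>1$, one estimator attains this rate without knowing $s$. For $s<1$ the rate is polynomially faster than $n^{-2s/(2s+1)}$, because $F$ is monotone.
- For each fixed design and $s>1$, the rate $n^{-2s/(2s+1)}$ is attainable under $\alpha_m\le A(m)$ if and only if $\sum_m\Lambda(A(m))<\infty$.

Several ingredients are borrowed. Smoothing on the scale of ranks goes back to [24] and [20]. Medians over blocks come from [17], and are studied under strong mixing in [16]. Thresholding a whole level is due to [15], and our rule resembles the sparse group lasso [19]. The variance function of Lemma 6.1 is modelled on [22] and [18]. The lower bounds use a Markov chain of the type in [10], and our summability criterion is an analogue of the condition given there for the central limit theorem. The main new tool is Proposition 6.2, a deviation bound that requires no coupling and no exponential inequality.

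Section 2 gives the assumptions, Section 3 the function classes and Section 4 the estimators. The results are stated in Section 5 and proved in Section 6.

## 2 Notations and assumptions

### 2.1 Assumptions on the dependence structure

Let $\alpha_m$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma((X_i,U_i),i\le0)$ and $E'\in\sigma((X_i,U_i),i\ge m)$. Put $\alpha_0=1$. We assume
$$\alpha_m\le A(m),\qquad m\ge1, \tag{2.1}$$
where $A:[1,\infty)\to(0,\infty)$ is nonincreasing and $\inf_yA(2y)/A(y)>0$. Except in Theorem 5.3, we take
$$A(y)=\gamma y^{-a},\qquad \gamma>0,\ a>0. \tag{2.2}$$

### 2.2 Assumptions on the density

We suppose that $g>0$ almost everywhere. Then $V_i=G(U_i)$ is uniform on $[0,1]$. Set
$$f=F\circ G^{-1},\qquad \omega=1/(g\circ G^{-1}),\qquad d\mu=\omega(v)\,dv .$$
We identify a function of $x$ with the corresponding function of $v=G(x)$. Thus $\|\cdot\|$ is also the norm of $\mathbb L_2(\mu)$. With $|E|$ denoting Lebesgue measure,
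$$\Lambda(t)=\sup\{\mu(E):E\subset[0,1],\ |E|\le t\},\qquad t\ge0 .$$
This is the primitive of the decreasing rearrangement of $\omega$. Hence it is concave and $t\wedge1\le\Lambda(t)\le1$. Except in Theorem 5.3, we assume that for some $\theta\in(0,1]$ and $L\ge2$,
$$\Lambda(t)\le Lt^\theta,\qquad t\geq 0 . \tag{2.3}$$
A density bounded from below has $\theta=1$. The density $g(x)=(u+1)x^u$, $u\ge0$, has $\theta=1/(u+1)$.

The assumption made in [7] is that, uniformly over intervals $I\subset[0,1]$,
$$\Big(\frac1{|I|}\int_Ig^2\Big)^{1/2}\le \frac C{|I|}\int_Ig . \tag{2.4}$$
By a change of variables, this says that $\omega$ is a Muckenhoupt $A_2$ weight. We use three standard consequences (see [9]): $\mu$ is doubling, the Hardy–Littlewood maximal operator is bounded on $\mathbb L_2(\mu)$, and $\omega\in\mathbb L_p$ for some $p>1$. By the last of these and Hölder's inequality, (2.4) implies (2.3) with $\theta=1-1/p$.

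## 3 Warping and weighted Besov balls

Fix an integer $r\ge2$, as large as desired. For $H>0$ let
$$o_f(v,H)=\inf_P\frac1H\int_{[v-H,v+H]\cap[0,1]}|f(u)-P(u)|\,du,$$
where $P$ ranges over the polynomials of degree less than $r$ with $P(v)=f(v)$. For $0<s<r$, we write $F\in\mathcal B_s(M)$ if
$$\|o_f(\cdot,H)\|\le MH^s\quad\text{for all }H>0 .$$
Taking $P$ constant and using monotonicity gives
$$o_f(v,H)\le f((v+H)\wedge1)-f((v-H)\vee0),\qquad \int_0^1o_f(v,H)\,dv\le2H. \tag{3.1}$$
By (2.3) and (6.1) below, every distribution function therefore belongs to $\mathcal B_{\theta/2}(\sqrt{2L})$. Smoothness is a real restriction only for $s>\theta/2$.

Let $(\phi_{j,k},\psi_{j,k})$ be a Daubechies basis on $[0,1]$ as in [8], and let $\beta_{j,k}=\int f\psi_{j,k}\,dv$. The ball $B^w_{s,\infty}(M)$ of [14] and [7] is defined by the inequalities
$$\sum_k\beta_{j,k}^2\,\mu\big([k2^{-j},(k+1)2^{-j}]\big)\le M2^{-j(2s+1)} .$$
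The next lemma shows that $\mathcal B_s$ extends this scale to arbitrary designs.

**Lemma 3.1** *Let $0<s<r$. Suppose that the basis is of class $C^r$ and that its wavelets have at least $r$ vanishing moments. Then $\mathcal B_s(M)\subset B^w_{s,\infty}(CM^2)$. Under (2.4), the distribution functions in $B^w_{s,\infty}(M)$ all belong to some ball $\mathcal B_s(M')$.*

## 4 Estimators

**Pilot estimators.** Fix an integer $J\ge1$. Put $K=16J^2$ and $N=\lfloor n/(2K)\rfloor$, and consider the blocks
$$S_b=\{2(b-1)N+1,\dots,(2b-1)N\},\qquad b=1,\dots,K.$$
Let $\hat G_b$ be the empirical distribution function of $(U_i)_{i\in S_b}$, and $\hat G$ that of the whole sample. Order block $b$ by increasing $U_i$, breaking ties by time. Its cumulative sum diagram $\hat\Psi_b$ is defined by
$$\hat\Psi_b(i/N)=N^{-1}(\delta_{(1)}+\dots+\delta_{(i)}),\qquad 0\le i\le N,$$
interpolated linearly and extended by constants outside $[0,1]$.

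Let $h_j=2^{-j}$, and let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. Put $e=e(x)=1$ if $\hat G(x)\le1/2$, and $e=-1$ otherwise. Define
$$\hat F_{j,b}(x)=\Pi\Big(\frac e{h_j}\sum_{i=1}^r\frac{(-1)^{i-1}}i\binom ri\Big[\hat\Psi_b\big(\hat G_b(x)+eih_j\big)-\hat\Psi_b\big(\hat G_b(x)\big)\Big]\Big). \tag{4.1}$$
Let $\bar F_j(x)$ be the lower median of $\hat F_{j,1}(x),\dots,\hat F_{j,K}(x)$.

If $G$ is known, (4.1) may be replaced by the warped wavelet projection
$$\hat F_{j,b}(x)=\Pi\Big(\frac1N\sum_{i\in S_b}\delta_i\sum_k\phi_{j,k}(V_i)\phi_{j,k}(G(x))\Big). \tag{4.2}$$

**The adaptive estimator.** Suppose that $a\theta>1$, and fix $\zeta\in[1/3,a/(a+1))$. Let $j_0$ and $j_1$ be the largest integers with $2^{j_0}\le n^{1/(2r+1)}$ and $2^{j_1}\le n^\zeta$. Set
$$\varepsilon_j=1\wedge(nh_j^3)^{a/(2a-1)},\qquad t_j=(nh_j\varepsilon_j^{1/a})^{-1/2},\qquad \lambda_j=t_j\varepsilon_j^{\theta/2}. \tag{4.3}$$
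We threshold the increments $\hat d_j=\bar F_j-\bar F_{j-1}$ twice, first pointwise and then in norm:
$$\tilde d_j=\operatorname{sign}(\hat d_j)(|\hat d_j|-t_j)_+,\qquad \hat F=\Pi\Big(\bar F_{j_0}+\sum_{j=j_0+1}^{j_1}\tilde d_j\mathbf 1_{\{\|\tilde d_j\|>\kappa\lambda_j\}}\Big). \tag{4.4}$$
The norm is computed with Lebesgue measure in $x$. So, with the pilots (4.1), $\hat F$ uses none of $g$, $s$ and $M$. Projecting $\hat F$ onto the nondecreasing functions with values in $[0,1]$ can only reduce its loss.

## 5 Performances of the estimators

### 5.1 Theoretical results

When $a\theta>1$, set
$$\chi=\frac{2a+2-3a\theta}{2a-1},$$
and note that $\chi<1$. Define $\rho_n(s)$ by the following table.

| Case | Parameters | $\rho_n(s)$ |
|---|---|---|
| I | $a\theta>1,\ s\ge1$ | $n^{-2s/(2s+1)}$ |
| II | $a\theta>1,\ s<1,\ \chi\le0$ | $n^{-2/3}$ |
| III | $a\theta>1,\ s<1,\ \chi>0$ | $n^{-2s(2+\chi)/(6s+3\chi)}$ |
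| IV | $a\theta=1$ | $(\ln n/n)^{2s/(2s+1)}$ |
| V | $a\theta<1,\ a>1$ | $n^{-2s/(2s+1+1/a-\theta)}$ |
| VI | $a\theta<1,\ a=1$ | $(\ln n/n)^{2s/(2s+2-\theta)}$ |
| VII | $a<1$ | $n^{-4as/((a+1)(2s+2-\theta))}+n^{-a}$ |

Put $\ell_n=(\ln n)^2$ in case II with $\chi=0$, and $\ell_n=1$ in every other case.

**Theorem 5.1** *Assume (2.1)–(2.3) with $a\theta>1$. Choose $J$, and then $\kappa$, large enough in terms of $r,a,\gamma,\theta,L,\zeta$. Let $\hat F$ be given by (4.1) and (4.4). For all $s\in[\theta/2,r)$ and $M>0$, there is a constant $C$ such that, uniformly over these processes with $F\in\mathcal B_s(M)$,*
$$\mathbb E\|\hat F-F\|^2\le C\big(\ell_n\rho_n(s)+n^{-2\zeta s}\big).$$
*Given $s_0>\theta/2$, if $\zeta$ is close enough to $a/(a+1)$, the term $n^{-2\zeta s}$ can be dropped for all $s\in[s_0,r)$.*

*If $g$ is known and satisfies (2.4), the same conclusions hold over $B^w_{s,\infty}(M)$ with the pilots (4.2), whatever the regularity of the basis.*

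To compare this with [7, Theorem 5.1], assume exponential mixing and (2.4). Then (2.3) holds for some $\theta$, and we may take any $a>1/\theta$ and any $\zeta\in(1/(1+\theta),a/(a+1))$. For $1\le s<r$, the risk is $O(n^{-2s/(2s+1)})$.

For $0<s<1$, it is $O(n^{-2s/(2s+1)-c})$ with $c=c(s)>0$. Indeed, for $s\ge\theta/2$ we have $\zeta>1/(2s+1)$, and the exponents in cases II and III exceed $2s/(2s+1)$ because $\chi<1$. For $s<\theta/2$, we use the bound at $\theta/2$, which holds for every $F$.

We turn to optimality. Let $R_n(g)$ be the minimax risk over all processes with a given, known design density $g$ that satisfy (2.1) and $F\in\mathcal B_s(M)$. Let $R_n$ be the minimax risk when $g$ is unknown and ranges over (2.3).

**Theorem 5.2** *Let $A$ be given by (2.2), with any $a>0$. Let $\theta\in(0,1]$, $\theta/2<s<r$ and $M>0$. There are constants $c,C>0$ such that, for large $n$,*
$$c\,\rho_n(s)\le\sup_{g\text{ satisfying (2.3)}}R_n(g)\le R_n\le C\,\ell_n\rho_n(s).$$
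*In cases IV–VII, the upper bound is attained by $\bar F_j$ for a suitable $j$. Except in cases III and IV, the lower bound holds for the single density $g(x)=\theta^{-1}|2x-1|^{1/\theta-1}$.*

The last result concerns an individual design and does not use (2.2) or (2.3).

**Theorem 5.3** *Let $g>0$ almost everywhere, let $A$ be as in (2.1), and let $1<s<r$ and $M>0$. If*
$$\sum_{m\ge1}\Lambda(A(m))<\infty, \tag{5.1}$$
*then $\bar F_j$ with $2^j\asymp n^{1/(2s+1)}$ has maximal risk $O(n^{-2s/(2s+1)})$. If (5.1) fails, then $n^{2s/(2s+1)}R_n(g)\to\infty$.*

For example, if $g(x)=(u+1)x^u$ and $A(m)=\gamma m^{-a}$, the rate of independent data is attainable exactly when $a>u+1$. Summable mixing coefficients are thus not enough once $g$ vanishes.

### 5.2 Conclusion and discussion

The design and the dependence interact because a process can concentrate its long sojourns on rarely visited sets, which carry a large part of the loss. Condition (5.1) says when this effect is harmless.

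The results have the following limits.

- A factor $(\ln n)^2$ separates the bounds when $\chi=0$ and $s<1$.
- Adaptation to $s$ is proved only for $a\theta>1$, on a bounded range of $s$. The tuning uses the parameters in (2.2) and (2.3).
- The dependent processes in our lower bounds repeat their values, so they violate the joint density assumption of [7]. Under that extra assumption, faster rates may be possible in cases III–VII.

## 6 Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$, $j$ or the process within the class considered. Since the loss is at most 1, we may take $n$ large.

### 6.1 Auxiliary results

If $0\le\varphi\le1$, the layer cake formula and the concavity of $\Lambda$ give
$$\int\varphi\,d\mu\le\int_0^1\Lambda(|\{\varphi>y\}|)\,dy\le\Lambda\Big(\int\varphi\,dv\Big). \tag{6.1}$$

We use two classical mixing inequalities (see [23] and [18]). First, two real variables bounded by 1 and separated by a time lag $q$ have covariance at most $4\alpha_q$ in absolute value. Second, let $\Xi_1,\dots,\Xi_p$ be complex variables of modulus at most 1, depending on successive time intervals separated by lags at least $q$. Then
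$$\Big|\mathbb E\prod_l\Xi_l-\prod_l\mathbb E\Xi_l\Big|\le16(p-1)\alpha_q . \tag{6.2}$$
If $(\Xi'_l)$ is a second such family on the same intervals, three applications of (6.2) and a telescoping sum give
$$\Big|\operatorname{Cov}\Big(\prod_l\Xi_l,\prod_l\Xi_l'\Big)\Big|\le\sum_l|\operatorname{Cov}(\Xi_l,\Xi_l')|+48(p-1)\alpha_q . \tag{6.3}$$
Covariances are taken without complex conjugation.

**Proof of Lemma 3.1.** For $v\in[k2^{-j},(k+1)2^{-j}]$, the vanishing moments give $|\beta_{j,k}|\le C2^{-j/2}o_f(v,C2^{-j})$. Squaring and integrating against $\mu$ proves the first inclusion.

For the second, let $D_l=\sum_k\beta_{l,k}\psi_{l,k}$. It suffices to treat $H\le1$. Bounded overlap of the supports and doubling give
$$\|D_l\|\le C2^{-ls}, \tag{6.4}$$
and, for $2^l\le1/H$,
$$\Big\|\sup_{|u-\cdot|\le H}|D_l^{(r)}(u)|\Big\|\le C2^{l(r-s)}.$$
Write $f=f_{\rm low}+f_{\rm high}$ with $f_{\rm high}=\sum_{2^l>1/H}D_l$. Taylor's formula gives
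$$\|o_{f_{\rm low}}(\cdot,H)\|\le CH^r\Big(1+\sum_{2^l\le1/H}2^{l(r-s)}\Big)\le CH^s.$$
Taking $P$ constant bounds $o_{f_{\rm high}}(\cdot,H)$ almost everywhere by a multiple of the maximal function of $f_{\rm high}$. Its norm is thus at most $C\|f_{\rm high}\|\le CH^s$. We conclude because $o_f$ is subadditive in $f$. $\square$

A *kernel of width $h\le1$* is a measurable function $Q$ with $|Q(v,\delta,u)|\le\mathbf 1_{\{|u-v|\le h\}}$. For $S\subset\{1,\dots,n\}$, set
$$\xi_i(v)=Q(v,\delta_i,V_i)-\mathbb EQ(v,\delta_i,V_i),\qquad Z^Q_S(v)=\frac1{nh}\sum_{i\in S}\xi_i(v).$$

**Proposition 6.1** *Let $F\in\mathcal B_s(M)$. There is an event $\Omega_0$, with $\mathbb P(\Omega_0^c)\le Cn^{-1}\sum_{m=0}^n\alpha_m$, on which the following holds for all $j$ with $rh_j\le1/4$. There is a function $f_j:[0,1]\to[0,1]$ such that*
$$\|f_j-f\|\le Ch_j^s,\qquad\int|f_j-f|\,dv\le Ch_j, \tag{6.5}$$
*and, for every block $b$,*
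$$|\hat F_{j,b}-f_j|\le C_0\max_{Q\in\mathcal Q_j}\big(1\wedge|Z^Q_{S_b}|\big). \tag{6.6}$$
*Here $\mathcal Q_j$ is a deterministic set of at most $4r$ kernels with a common width $h\asymp h_j$, and $C_0$ does not depend on $s$ or $M$. The same holds for (4.2), for large $j$, if $F\in B^w_{s,\infty}(M)$ and (2.4) holds.*

**Proof of Proposition 6.1.** Take
$$\Omega_0=\{\hat G(G^{-1}(1/4))\le1/2<\hat G(G^{-1}(3/4))\}.$$
Chebyshev's inequality bounds $\mathbb P(\Omega_0^c)$. On $\Omega_0$, all the points $v'=v+eih_j$ with $i\le r$ lie in $[0,1]$.

Let $\Psi(v)=\int_0^vf=\mathbb E(\delta_0\mathbf 1_{\{V_0\le v\}})$. Define $f_j(v)$ by (4.1), with the same sign $e$, replacing each bracket by $\Psi(v')-\Psi(v)$. For $1\le l\le r$,
$$\sum_{i=1}^r(-1)^{i-1}\binom ri i^{l-1}=\mathbf 1_{\{l=1\}}.$$
Hence, before the projection $\Pi$, the formula reproduces polynomials of degree less than $r$. This gives $|f_j-f|\le Co_f(\cdot,rh_j)$, and (6.5) follows from (3.1) and the definition of $\mathcal B_s(M)$.

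Let $x'=G^{-1}(v')$. Since $\hat\Psi_b$ is 1-Lipschitz,
$$\big|\hat\Psi_b(\hat G_b(x)+eih_j)-\hat\Psi_b(\hat G_b(x'))\big|\le\big|\hat G_b(x')-\hat G_b(x)-(v'-v)\big|.$$
Also $\hat\Psi_b(\hat G_b(y))=N^{-1}\sum_{l\in S_b}\delta_l\mathbf 1_{\{U_l\le y\}}$ for every $y$. Let $I$ be the half-open interval between $v$ and $v'$. The error in each bracket is then at most the sum of the absolute centered block means of $\mathbf 1_{\{V_l\in I\}}$ and $\delta_l\mathbf 1_{\{V_l\in I\}}$. Including both values of $e$ gives $4r$ deterministic kernels of width $rh_j$. As $|\hat F_{j,b}-f_j|\le1$, this proves (6.6).

For (4.2), let $f_j$ be the wavelet projection of $f$ followed by $\Pi$. The projection kernel is bounded by $C/h_j$, vanishes for $|u-v|>Ch_j$, and integrates to 1. This gives (6.6) and, by monotonicity, the second part of (6.5). The first part follows from (6.4), which uses no regularity of the basis. For $s=\theta/2$, it also follows from the second part and (6.1), for every $F$. $\square$

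**Lemma 6.1** *For a kernel of width $h$, let $c_m(v)=h^{-1}|\mathbb E\xi_0(v)\xi_m(v)|$. Then*
$$\int c_m\,d\mu\le C\min\{\Lambda(\alpha_m),\ \alpha_m\Lambda(h)/h\},\qquad m\ge0, \tag{6.7}$$
$$\int|\mathbb E\xi_0(v)\xi_m(v')|\,dv'\le8h\,(h\wedge\alpha_{|m|}),\qquad m\in\mathbb Z. \tag{6.8}$$
*Put $\sigma^2=2(nh)^{-1}\sum_{m\ge0}c_m$. For disjoint sets $R_l\subset\{1,\dots,n\}$, we have $\sum_l\mathbb EZ^Q_{R_l}(v)^2\le\sigma^2(v)$. Under (2.1)–(2.3) with $a>1$,*
$$\mu(\sigma>u)\le C\varepsilon(u)^\theta\quad\text{for all }u>0,\qquad\text{where }\varepsilon(u)=(nhu^2)^{-a}. \tag{6.9}$$

**Proof of Lemma 6.1.** The Cauchy–Schwarz inequality and the covariance inequality give $c_m\le2\wedge(4\alpha_m/h)$.

Fix $v\in[0,3h)$ and consider the points $v_l=v+3hl$ in $[0,1]$. The functions $Q(v_l,\cdot,\cdot)$ have disjoint supports. Let $s_l$ be the sign of $\mathbb E\xi_0(v_l)\xi_m(v_l)$, and let $\epsilon_l$ be independent symmetric signs. Then
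$$h\sum_lc_m(v_l)=\mathbb E_\epsilon\operatorname{Cov}\Big(\sum_l\epsilon_lQ(v_l,\delta_0,V_0),\sum_l\epsilon_ls_lQ(v_l,\delta_m,V_m)\Big)\le4\alpha_m .$$
Integrating over $v$ gives $\int c_m\,dv\le12\alpha_m$. Applying (6.1) to $c_m/2$ and to $hc_m/(4\alpha_m)$ proves (6.7).

The left side of (6.8) is the covariance of $Q(v,\delta_0,V_0)$ with $\int\pm Q(v',\delta_m,V_m)\,dv'$, for suitable deterministic signs. The latter variable is bounded by $2h$, and $\mathbb E|\xi_0(v)|\le4h$. This proves (6.8). The variance bound follows by expanding the squares.

Finally, let $E=\{\sum_mc_m>y\}$. Then
$$y|E|\le\sum_m\min(2|E|,12\alpha_m)\le C|E|^{1-1/a}.$$
Hence $|E|\le Cy^{-a}$, and (2.3) gives (6.9). $\square$

**Proposition 6.2** *Assume (2.1)–(2.3) with $a\theta>1$, and let $\eta\in(0,1/2)$. There is $\eta'>0$, depending only on $\eta,a,\theta$, with the following property. Let $J\ge a\theta+1$. Let $Z_1,\dots,Z_J$ be the sums $Z^Q_{S_b}$ for $J$ distinct blocks and possibly different kernels of width $h$. Put $W=\min(1,|Z_1|,\dots,|Z_J|)$. Suppose that $t>0$ satisfies, for some constant $C_1$,*
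$$\varepsilon(t)\le C_1,\qquad h\le n^{-\eta}\varepsilon(t),\qquad t\,\varepsilon(t)\ge n^{\eta-a/(a+1)}. \tag{6.10}$$
*Then, with $C$ allowed to depend on $J$ and $C_1$,*
$$\mathbb P\big(\|(W-t)_+\|^2>Ct^2\varepsilon(t)^\theta\big)\le Cn^{-\eta'}.$$

**Proof of Proposition 6.2.** Let $\sigma$ be the maximum of the $J$ functions provided by Lemma 6.1. It satisfies (6.9). Put $u_1=n^{\eta/(4a)}t$. Fix $u$ with $t\le u\le u_1\wedge1$, and write $\varepsilon=\varepsilon(u)$. By (6.10),
$$h\le n^{-\eta/2}\varepsilon,\qquad u\varepsilon\ge n^{\eta/2-a/(a+1)},\qquad n^{-a}\le n^{-1/2}\varepsilon^\theta. \tag{6.11}$$
The last inequality follows from the second, since $u\le1$ and $a>1$. Set
$$\eta_1=\eta\theta(1-1/a)/8,\qquad\tau=\eta_1/(4a\theta+1).$$
We first show that
$$\mathbb P\big(\mu(W>u)>C\varepsilon^\theta\big)\le Cn^{-\tau}. \tag{6.12}$$

*Reduction to a smooth functional.* Cut each block into consecutive runs of length $q=\lceil n^{1/(a+1)+\eta/4}\rceil$, the last run being possibly shorter. Split $Z_b$ into its odd and even runs. The set $\{W>u\}$ is covered by $2^J$ sets $\{\min_b|Z_b'|>u/2\}$, where each $Z_b'$ is one of the two parts of $Z_b$. It therefore suffices to bound $\int\Phi\,d\mu$, where
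$$\Phi=\prod_{b=1}^J\varphi_b,\qquad\varphi_b=1-\exp\big(-Z_b'^2/(2u^2)\big).$$
By (6.2), $\mathbb E\Phi\le(\sigma/u)^{2J}+Cn^{-a}$. Decompose dyadically according to the value of $\sigma$, and use (6.9), (6.11) and $J\ge a\theta+1$. This gives
$$\mathbb E\int_{\{\sigma\le yu\}}\Phi\,d\mu\le C(y^2+n^{-1/2})\varepsilon^\theta,\qquad 0<y\le1. \tag{6.13}$$
The set $\{\sigma>u\}$ contributes at most $C\varepsilon^\theta$ to $\int\Phi\,d\mu$. By (6.13) and Markov's inequality, the set $\{\sigma\le n^{-\tau}u\}$ contributes at most $\varepsilon^\theta$, outside an event of probability $Cn^{-\tau}$. There remains
$$D=\{n^{-\tau}u<\sigma\le u\},\qquad\mu(D)\le Cn^{2a\theta\tau}\varepsilon^\theta .$$
By (6.13) and Chebyshev's inequality, (6.12) will follow from
$$\operatorname{Var}\Big(\int_D\Phi\,d\mu\Big)\le Cn^{-\tau}\varepsilon^{2\theta}. \tag{6.14}$$

*Upper bound for the variance.* By (6.3),
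$$|\operatorname{Cov}(\Phi(v),\Phi(v'))|\le\sum_b|\operatorname{Cov}(\varphi_b(v),\varphi_b(v'))|+Cn^{-a}.$$
Fix $b$, and write $Z_b'/u=\sum_lY_l$ with one term for each run. With $\mathcal N$ the standard normal law, $1-\varphi_b=\int\prod_le^{iyY_l}\,\mathcal N(dy)$. A second use of (6.3) gives
$$|\operatorname{Cov}(\varphi_b(v),\varphi_b(v'))|\le Cnq^{-1-a}+\iint\sum_l\big|\operatorname{Cov}(e^{iyY_l(v)},e^{iy'Y_l(v')})\big|\,\mathcal N(dy)\mathcal N(dy').$$
We expand the exponentials by means of
$$|e^{iyY}-1-iyY|\le(1+y^2)|Y|(1\wedge|Y|).$$
For the terms containing a remainder, we use the bound
$$\iint_{D\times D}|\operatorname{Cov}(\Xi(v),\Xi'(v'))|\,d\mu\,d\mu\le2\Big\|\int_D|\Xi|\,d\mu\Big\|_{\mathbb L_2(\mathbb P)}\Big\|\int_D|\Xi'|\,d\mu\Big\|_{\mathbb L_2(\mathbb P)}.$$
The contribution of block $b$ to the variance is thus at most $C(nq^{-1-a}\mu(D)^2+\mathbf T_1+\mathbf T_2)$, where
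$$\mathbf T_1=\iint_{D\times D}\Gamma\,d\mu\,d\mu,\qquad\Gamma(v,v')=\sum_l|\mathbb EY_l(v)Y_l(v')|,$$
$$\mathbf T_2=\sum_l\Big\|\int_D|Y_l|(1\wedge|Y_l|)\,d\mu\Big\|_{\mathbb L_2(\mathbb P)}\Big\|\int_D|Y_l|\,d\mu\Big\|_{\mathbb L_2(\mathbb P)}.$$

*Upper bound for $\mathbf T_1$.* On $D$ we have $\sum_l\mathbb EY_l^2\le1$, so $\Gamma\le1$ on $D\times D$. By (6.8) and (6.11),
$$\int\Gamma(v,v')\,dv'\le\frac{Ch^{1-1/a}}{nhu^2}=Ch^{1-1/a}\varepsilon^{1/a}\le Cn^{-\eta(1-1/a)/2}\varepsilon .$$
Hence (6.1) gives $\mathbf T_1\le Cn^{-\eta_1}\varepsilon^\theta\mu(D)$.

*Upper bound for $\mathbf T_2$.* Since $\int|\xi_i|\,dv\le4h$, (6.11) gives the deterministic bound
$$\int|Y_l|\,dv\le\frac{4q}{nu}\le8n^{-\eta/4}\varepsilon.$$
By (6.1), $\int(1\wedge|Y_l|)^2d\mu\le Cn^{-\eta\theta/4}\varepsilon^\theta$. The Cauchy–Schwarz inequality on $D$ now yields
$$\mathbf T_2\le Cn^{-\eta\theta/8}\varepsilon^{\theta/2}\mu(D)^{1/2}\sum_l\mathbb E\int_DY_l^2\,d\mu\le Cn^{-\eta_1}\varepsilon^{\theta/2}\mu(D)^{3/2}.$$

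Since $nq^{-1-a}\le n^{-\eta/2}$, the variance is at most $Cn^{4a\theta\tau-\eta_1}\varepsilon^{2\theta}$. This proves (6.14), and hence (6.12).

*Summation over $u$.* Apply (6.12) to the $O(\ln n)$ values $u=2^it\le u_1\wedge1$. Outside an event of probability $Cn^{-\tau/2}$,
$$\int_{\{t<W\le u_1\}}W^2d\mu\le Ct^2\varepsilon(t)^\theta\sum_{i\ge0}4^{i(1-a\theta)}\le Ct^2\varepsilon(t)^\theta .$$
For any $u>0$, (6.2) gives $\mathbb P(W(v)>u)\le(1\wedge\sigma(v)/u)^{2J}+Cn^{-a}$. So $\mathbb E\mu(W>u)\le C\varepsilon(u)^\theta+Cn^{-a}$ by (6.9). As $W\le1$,
$$\mathbb E\int_{\{W>u_1\}}W^2d\mu\le Cu_1^2\varepsilon(u_1)^\theta+Cn^{-a}\le C\big(n^{-\eta(a\theta-1)/(2a)}+n^{-2\eta}\big)t^2\varepsilon(t)^\theta .$$
Here we used $t^2\varepsilon(t)^\theta\ge c(t\varepsilon(t))^2\ge cn^{2\eta-a}$. Markov's inequality completes the proof. $\square$

We shall use the following property of the median. At each point $v$,
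$$|\bar F_j(v)-f_j(v)|\le|\hat F_{j,b}(v)-f_j(v)|\quad\text{for at least }K/2\text{ blocks }b. \tag{6.15}$$

**Proposition 6.3** *In the setting of Theorem 5.1, let $J$ be large enough. There is a constant $C_2$, independent of $s$ and $M$, such that with probability at least $1-C/n$,*
$$\big\|(|\bar F_j-f_j|-t_j/2)_+\big\|\le C_2\lambda_j\qquad\text{for all }j_0\le j\le j_1 .$$

**Proof of Proposition 6.3.** Take $t=t_j/(2C_0)$, so that $\varepsilon(t)\asymp\varepsilon_j$. If $nh_j^3\ge1$, then $h_j/\varepsilon_j\le2n^{-1/(2r+1)}$ and $t_j\varepsilon_j\ge n^{-1/2}$. If $nh_j^3<1$, then $t_j\varepsilon_j=h_j\ge n^{-\zeta}$ and
$$h_j/\varepsilon_j=(n^ah_j^{a+1})^{-1/(2a-1)}\le n^{-(a-\zeta(a+1))/(2a-1)} .$$
Both $1/2$ and $\zeta$ are smaller than $a/(a+1)$. So (6.10) holds for large $n$, with $\eta$ depending only on $r,a,\zeta$. In particular $\eta'$ does not depend on $J$, and we may choose $J\ge\max(a\theta+1,a/\eta')$.

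Divide the blocks into $4J$ groups of $4J$ consecutive blocks. Call a group bad if the exceptional event of Proposition 6.2 occurs for some $J$ of its blocks and some kernels in $\mathcal Q_j$. This depends only on the data of that group, and has probability at most $Cn^{-\eta'}$. By (6.2), the probability that at least $J$ groups are bad is at most $Cn^{-J\eta'}+Cn^{-a}\le Cn^{-a}$.

Suppose that $\Omega_0$ holds and that fewer than $J$ groups are bad. At each $v$, more than $4J^2$ of the blocks in (6.15) lie in good groups, so one good group contains $J$ of them. By (6.6),
$$(|\bar F_j-f_j|-t_j/2)_+\le C_0\max(W-t)_+,$$
where the maximum runs over all choices of $J$ blocks within a good group and of their kernels. The number of choices is bounded, and each term has norm at most $C\lambda_j$. A union bound over $j$ finishes the proof, since $a>1$. $\square$

The next two results serve for the lower bounds.

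**Lemma 6.2** *There is $c_0>0$, depending only on $A$, with the following property. Fix $g$ and $F$. Let $(V,T,\delta)$ be such that $V$ is uniform, $T\ge1$, $\delta\in\{0,1\}$, $\mathbb P(\delta=1\mid V)=f(V)$ and*
$$\mathbb P(T>y)\le c_0A(y),\qquad y\ge1 . \tag{6.16}$$
*Let $\pi$ be its law, and let $\nu$ be the probability proportional to $T^{-1}\pi$. Consider the stationary Markov chain that, at each step, is redrawn from $\nu$ with probability $1/T$ and otherwise stays in place. Then $(\delta_i,G^{-1}(V_i))$ are the observations of a model with design $g$ and distribution function $F$ that satisfies (2.1).*

**Proof of Lemma 6.2.** Add to the state a variable $Y$ which, given $(V,T,\delta)$, is uniform on $(0,f(V))$ if $\delta=1$ and on $(f(V),1)$ otherwise. Under $\pi$, $Y$ is uniform and independent of $V$. Thus $X=F^{-1}(Y)$, with $F^{-1}$ the quantile function, has distribution function $F$. It is independent of $U=G^{-1}(V)$, and $\delta=\mathbf 1_{\{X\le U\}}$.

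The law $\pi$ is invariant, because $(1-T^{-1})\pi+\mathbb E(T^{-1})\nu=\pi$. Taking $c_0A(1)\le1/2$ ensures that $\nu\le2T^{-1}\pi$.

Start two copies of the chain independently from $\pi$. Drive them with the same proposals from $\nu$ and the same independent uniform variables: a copy jumps when the current uniform variable is at most its value of $1/T$. Let $T^*$ be the largest value of $T$ among the two initial states and the first $m$ proposals. The copies have merged by time $m$ if one of the first $m$ uniform variables is at most $1/T^*$. For a stationary Markov chain, $\alpha_m$ is at most the probability of not having merged. Hence
$$\alpha_m\le\mathbb E(1-1/T^*)^m\le2\,\mathbb E_\pi\big[(1+m/T)(1-1/T)^m\big]\le4\,\mathbb E_\pi\big[e^{-m/(2T)}\mathbf 1_{\{T>1\}}\big].$$
Let $\mathcal E$ be an independent standard exponential variable. The last expectation equals $\mathbb P(T>1\vee m/(2\mathcal E))$. By (6.16) and the doubling property of $A$, it is at most $Cc_0A(m)\,\mathbb E(1+\mathcal E)^C$. So (2.1) holds for small $c_0$. $\square$

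Fix two distinct $C^\infty$ distribution functions $\Theta_0,\Theta_1$ of laws supported in $(0,1)$.

**Proposition 6.4** *Fix $g$. Let $I_k=[v_k,v_k+h)$, $1\le k\le p$, be disjoint subintervals of $[0,1]$, and let $z_k>0$. Let $(V,T)$ satisfy (6.16), with $V$ uniform, $1\le T\le n$, and $\mathbb E(T\mid V)$ equal to a constant $T_k$ on $\{V\in I_k\}$. Put $\Delta(v,H)=\sum_kz_k\mathbf 1_{\{|v-v_k|\le2H\}}$. Suppose that*

*(a) $\sum_kz_k\le1/12$, and $z_kT\le T_k/12$ on $\{V\in I_k\}$;*

*(b) $nhz_k^2\le T_k$ for every $k$;*

*(c) $\|\Delta(\cdot,H)\|\le c_*MH^s$ for $h\le H\le1$, where $c_*>0$ is a sufficiently small constant.*

*Then, for an absolute constant $c>0$,*
$$R_n(g)\ge c\sum_kz_k^2\int_{I_k}(\Theta_1-\Theta_0)^2\Big(\frac{v-v_k}h\Big)\,d\mu(v). \tag{6.17}$$

**Proof of Proposition 6.4.** For $w\in\{0,1\}^p$, set
$$f_w(v)=\frac13+\sum_kz_k\Theta_{w_k}\Big(\frac{v-v_k}h\Big).$$
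Let $F_w=f_w\circ G$ on $[0,1)$ and $F_w(1)=1$. This is a distribution function on $[0,1]$. For $H\ge h$, we have $o_{f_w}(v,H)\le\Delta(v,H)$. For $H<h$, Taylor's formula gives $o_{f_w}(v,H)\le C(H/h)^r\Delta(v,h)$. By (c), $F_w\in\mathcal B_s(M)$.

Let $f_*$ correspond to $w=(0,\dots,0)$. Outside the cells, $f_w=f_*$. Define
$$\mathbb P_w(\delta=1\mid V,T)=f_*(V)+\sum_k\mathbf 1_{\{V\in I_k\}}\,(f_w-f_*)(V)\,\frac T{T_k}.$$
By (a), this lies in $[1/4,1/2]$. Its conditional mean given $V$ is $f_w(V)$, so Lemma 6.2 applies.

The observations are a function of an initial triple $(V,T,\delta)$ with law $\pi$, of $n-1$ independent triples with law $\nu$, and of uniform variables. Only the conditional law of $\delta$ given $(V,T)$ depends on $w$. Between Bernoulli laws with parameters in $[1/4,1/2]$, the Kullback–Leibler divergence is at most 6 times the squared difference of the parameters. Since $T\le n$ and $\nu\le2T^{-1}\pi$, changing $w_k$ alone produces a divergence of at most
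$$18n\,\mathbb E\Big[\mathbf 1_{\{V\in I_k\}}\frac{z_k^2T}{T_k^2}\Big]=\frac{18nhz_k^2}{T_k}\le18 .$$
By the Bretagnolle–Huber inequality, any test between these two laws has error probabilities summing to at least $e^{-18}/2$. On $I_k$, the function $f_w$ depends only on $w_k$. Assouad's argument [21, Chapter 2], applied cell by cell, gives (6.17). $\square$

### 6.2 Proof of Theorem 5.1

By (4.3), $t_j$ increases with $j$, $\varepsilon_j=1\wedge(h_j/t_j)$, and
$$\lambda_j^2=\begin{cases}(nh_j)^{-1},&nh_j^3\ge1,\\ n^{-2/3}(nh_j^3)^{-\chi/3},&nh_j^3<1.\end{cases} \tag{6.18}$$
We work on the intersection of $\Omega_0$ with the event of Proposition 6.3. Its complement contributes at most $C/n$ to the risk.

Put $d_j=f_j-f_{j-1}$ and $e_j=(|\hat d_j-d_j|-t_j)_+$. If $\kappa$ is large enough,
$$\|e_j\|\le C_2(\lambda_j+\lambda_{j-1})\le\kappa\lambda_j/2 .$$
Soft thresholding satisfies
$$|\tilde d_j|\le|d_j|+e_j,\qquad|\tilde d_j-d_j|\le\min(|d_j|,2t_j)+e_j .$$
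By (6.5) and (6.1), we have $\|d_j\|\le Ch_j^s$ and
$$\|\min(|d_j|,2t_j)\|^2\le4t_j^2\Lambda(Ch_j/t_j)\le C\lambda_j^2 .$$
This last bound is where the monotonicity of $F$ is used.

If $\|d_j\|\le\kappa\lambda_j/2$, level $j$ is discarded and its error is $\|d_j\|$. Otherwise its error is at most $\|\tilde d_j-d_j\|+\kappa\lambda_j\le C\lambda_j$. In both cases the error is at most $C\min(\|d_j\|,\lambda_j)$. Since $t_{j_0}=\lambda_{j_0}\le n^{-r/(2r+1)}$, we obtain
$$\|\hat F-F\|\le Cn^{-r/(2r+1)}+C\sum_{j=j_0+1}^{j_1}\min(h_j^s,\lambda_j)+Cn^{-\zeta s}.$$

We bound the sum using (6.18). In case I, split it at $h_j\asymp n^{-1/(2s+1)}$. In case III, split it at $h_j\asymp n^{-(2+\chi)/(6s+3\chi)}$. In both cases, use $\lambda_j$ at the coarser levels and $h_j^s$ at the finer ones. The two geometric series are at most $C\rho_n(s)^{1/2}$. In case II, $\sum_j\lambda_j\le Cn^{-1/3}\ell_n^{1/2}$. This proves the risk bound.

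Write $\rho_n(s)=n^{-2s\,b(s)}$. Then $b(s)=1/(2s+1)$ for $s\ge1$, and $b(s)=(2+\chi_+)/(6s+3\chi_+)$ for $s<1$. This function is strictly decreasing. Substitution gives $b(\theta/2)\le a/(a+1)$, with equality when $\chi\ge0$. We may therefore choose $\zeta\ge b(s_0)$, and then $n^{-2\zeta s}\le\rho_n(s)$ for $s\ge s_0$.

The pilots entered only through Proposition 6.1, so the proof covers (4.2) as well. $\square$

### 6.3 Proof of Theorem 5.2

**Upper bounds.** Cases I–III follow from Theorem 5.1. Suppose that $a\theta\le1$, and put
$$\mathcal V(h)=\frac1{nh}\sum_{1\le m\le n^{1/(a+1)}}\min(m^{-a\theta},\,m^{-a}h^{\theta-1}).$$
Fix a block, a kernel in $\mathcal Q_j$ and $y\ge1$. Cut the block into runs of length $q=\lceil yn^{1/(a+1)}\rceil$. Let $Z'=\sum_{l=1}^pZ^Q_{R_l}$ be the sum over the runs of one parity. By (6.7), and because the terms of $\mathcal V$ decrease with $m$,
$$\sum_l\mathbb E\|Z^Q_{R_l}\|^2\le Cy\,\mathcal V(h_j),\qquad(p-1)\alpha_q\le\gamma nq^{-1-a}\le\gamma/y .$$
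In a Euclidean space, $z\mapsto e^{-\|z\|^2/(2x^2)}$ is the characteristic function of a Gaussian law. By (6.2), its expectation at a sum over the runs changes by at most $16(p-1)\alpha_q$ when the runs are made independent. This bound does not depend on the dimension, so it extends to $\mathbb L_2(\mu)$ through finite-dimensional projections. Hence
$$\mathbb E\big(1-e^{-\|Z'\|^2/(2x^2)}\big)\le Cy\,\mathcal V(h_j)/x^2+C/y .$$
Taking $x=y\mathcal V(h_j)^{1/2}$ gives
$$\mathbb P\Big(\max_{Q\in\mathcal Q_j}\|Z^Q_{S_b}\|>2y\,\mathcal V(h_j)^{1/2}\Big)\le C/y .$$
By (6.2), this event occurs for three or more blocks with probability at most $Cy^{-3}+Cn^{-a}$. Otherwise, on $\Omega_0$, (6.15) and (6.6) give $\|\bar F_j-f_j\|\le Cy\mathcal V(h_j)^{1/2}$. Integrating this tail bound, and using $\|\bar F_j-f_j\|\le1$, we get
$$\mathbb E\|\bar F_j-F\|^2\le C\Big(h_j^{2s}+\mathcal V(h_j)+\frac1n\sum_{m=1}^nm^{-a}\Big).$$
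Finally,
$$\mathcal V(h)\le C\begin{cases}h^{-1}\ln n/n&\text{in case IV},\\ h^{\theta-1-1/a}/n&\text{in case V},\\ h^{\theta-2}\ln n/n&\text{in case VI},\\ h^{\theta-2}n^{-2a/(a+1)}&\text{in case VII}.\end{cases}$$
In case V this follows by splitting the sum at $m=h^{-1/a}$. Balancing each bound against $h^{2s}$ gives $\rho_n(s)$.

**Lower bounds.** We apply Proposition 6.4. In each construction we first choose $c_1$ small enough for (6.16), and then $c_2$ small enough for (a)–(c). We take $T=1$ outside the cells.

A design is specified by its weight $\omega$, through $G^{-1}(v)=\int_0^v\omega$. Let
$$\omega_p(v)=\theta\,\big(2p\operatorname{dist}(v,\mathcal Z_p)\big)^{\theta-1},\qquad\mathcal Z_p=\{(k-1/2)/p:1\le k\le p\}.$$
Then $\omega_p\ge\theta$ and $\Lambda(t)=t^\theta$ on $[0,1]$. The weight $\omega_1$ corresponds to the density displayed in the theorem.

Suppose that the weight is $\omega_p$, that the $v_k$ are the points of $\mathcal Z_p$, that $ph\le1/2$ and that all $z_k$ equal $z$. Then the right side of (6.17) is of order $z^2(ph)^\theta$, and
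$$\|\Delta(\cdot,H)\|\le Cz\max\{(pH)^{\theta/2},pH\}. \tag{6.19}$$

*Cases I and II.* Use $\omega_1$ and $T=1$. With $s'=s\vee1$, tile $[0,1)$ by $1/h=\lceil n^{1/(2s'+1)}\rceil$ cells, and take $z_k=c_2h^{s'}$. Conditions (a) and (b) hold. For $h\le H\le1$, we have $\Delta\le Cc_2h^{s'-1}H\le Cc_2H^s$. The bound (6.17) is of order $h^{2s'}\asymp\rho_n(s)$.

*Case III.* Choose $h=h_j$ with $h^{2s}\asymp\rho_n(s)$. Then $\lambda_j\asymp h^s$, $t_j\to0$ and $\varepsilon_j\to0$. Use $\omega_p$ with $p=\lceil1/t_j\rceil$, so that $ph\asymp\varepsilon_j$. On the cells starting at $\mathcal Z_p$, take $T=c_1(ph)^{-1/a}$ and $z=c_2t_j$.

Then $\mathbb P(T>y)\le(c_1/y)^a$, $pz\le2c_2$ and $nhz^2=c_2^2\varepsilon_j^{-1/a}$. This gives (6.16), (a) and (b). By (6.19), $\|\Delta\|\le Cc_2h^s(H/h)^{\theta/2}$ for $h\le H\le1/p$, and $\|\Delta\|\le Cc_2H$ for $H>1/p$. As $\theta/2<s<1$, (c) follows. The bound (6.17) is of order $\lambda_j^2\asymp\rho_n(s)$.

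*Case IV.* Let $h^{2s+1}=\ln n/n$ and $p=\lfloor h^{-(s-\theta/2)/(s+1)}\rfloor$. Then $ph\to0$ and $\ln p\asymp\ln n$. Put $v_k=(k-1)/p$ and
$$\omega=\omega_0+\theta\sum_k(kh)^{\theta-1}\mathbf 1_{I_k},$$
where the constant $\omega_0\in[1/2,1]$ makes the integral equal to 1. Then $\Lambda(t)\le t+t^\theta\le2t^\theta$ on $[0,1]$. On $I_k$, take
$$T=c_1(kh)^{-\theta},\qquad z_k=c_2(nh)^{-1/2}(kh)^{-\theta/2}.$$
Since $a\theta=1$, we have $\mathbb P(T>y)\le(c_1/y)^a$. Condition (b) is immediate. Next, $\sum_kz_k\le c_2ph^{s-\theta/2}\le c_2p^{-s}$. This gives (a), and also (c) for $H>1/p$. Moreover,
$$\Sigma:=\sum_kz_k^2\,h(kh)^{\theta-1}=\frac{c_2^2}{nh}\sum_{k\le p}\frac1k\asymp c_2^2h^{2s}.$$
For $h\le H\le1/p$, the intervals $[v_k-2H,v_k+2H]$ have bounded overlap, and their $\mu$-measures are at most $C(H+h(kh)^{\theta-1})$. Hence
$$\|\Delta\|^2\le C\Sigma+CH\sum_kz_k^2\le Cc_2^2\big(h^{2s}+H\min(1,h^{2s-1})\big)\le Cc_2^2H^{2s}.$$
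Here we used $\sum_k z_k^2\le\min(c_2^2,\Sigma/h)$. So (c) holds, and (6.17) is at least of order $\Sigma\asymp\rho_n(s)$.

*Cases V–VII.* Use $\omega_1$, the single cell $I_1=[1/2,1/2+h)$ and $z=c_2h^{s-\theta/2}$. By (6.19), (c) holds, and (6.17) is of order $h^{2s}$. It remains to choose $h$ and $T$.

In case V, take $h^{2s}=\rho_n(s)$, and $T=c_1h^{-1/a}$ on the cell. Since $nhz^2=c_2^2h^{-1/a}$, all the conditions hold.

In cases VI and VII, let $y_1=n^{1/(a+1)}$. On the cell, take $T\le y_1$ with
$$\mathbb P(T>y\mid V)=c_1\min(1,y^{-a}/h),\qquad1\le y<y_1 .$$
Then (6.16) holds. Define $h$ by
$$h^{s+1-\theta/2}=(\ln n/n)^{1/2}\ \text{ in case VI},\qquad h^{s+1-\theta/2}=y_1^{-a}\ \text{ in case VII}.$$
As $s>\theta/2$, the quantity $y_1h^{1/a}$ grows at least like a positive power of $n$. Also $T_1\ge c_1h^{-1}\int_{h^{-1/a}}^{y_1}y^{-a}dy$. In case VI we obtain
$$T_1\ge c\ln n/h,\qquad zy_1=c_2\sqrt{\ln n}/h,\qquad nhz^2=c_2^2\ln n/h .$$
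In case VII we obtain
$$T_1\ge cy_1^{1-a}/h,\qquad zy_1=c_2y_1^{1-a}/h,\qquad nhz^2=c_2^2y_1^{1-a}/h .$$
So (a) and (b) hold. This proves the lower bound in case VI, and its first term in case VII.

For the term $n^{-a}$, compare $f\equiv1/3$ and $f\equiv2/3$ on $[0,1)$. Both belong to the class. Let $T\in\{1,n\}$ be independent of $V$, with $\mathbb P(T=n)=p_n=c_0A(n)$. Let $\mathbb P(\delta=1\mid V,T)$ equal $1/2$ if $T=n$, and $(f-p_n/2)/(1-p_n)$ if $T=1$. Lemma 6.2 applies.

With probability at least $p_n/e$, the chain starts with $T=n$ and does not move during the sample. On that event the observations have the same law under both hypotheses. The two functions are at distance $1/3$, so every estimator has risk at least $cn^{-a}$ under one of them. $\square$

### 6.4 Proof of Theorem 5.3

Assume (5.1). Since $\Lambda(t)\ge t\wedge1$, the mixing coefficients are summable, and $\mathbb P(\Omega_0^c)\le C/n$. Proposition 6.1, (6.15) and (6.7) give
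$$\mathbb E\|\bar F_j-F\|^2\le Ch_j^{2s}+\frac C{nh_j}\sum_{m\ge0}\Lambda(\alpha_m)+\frac Cn .$$
This proves the first assertion.

Suppose now that the series diverges. Fix an integer $m_0$ and a small $c_1>0$, and put
$$B=1+\sum_{m=1}^{m_0}\Lambda(c_1A(m)).$$
By concavity, $B\to\infty$ as $m_0\to\infty$. Tile $[0,1)$ by $1/h=\lceil(n/B)^{1/(2s+1)}\rceil$ cells, so that $B/(nh)\sim h^{2s}$. Order the cells by decreasing $\mu$-measure, and let $E_m$ be the union of the first $\lfloor c_1A(m)/h\rfloor$ of them. Set
$$T=T(V)=1+\sum_{m=1}^{m_0}\mathbf 1_{E_m}(V),\qquad z_k=c_2\big(T_k/(nh)\big)^{1/2}.$$
The sets $E_m$ are nested, so $\mathbb P(T>y)\le c_1A(\lfloor y\rfloor)$. This gives (6.16), with $c_1$ independent of $m_0$. Condition (b) is clear. Condition (a) holds for large $n$, because $\sum_kz_k=O(h^{s-1})$.

The cell averages of $\omega$ converge to $\omega$ in $\mathbb L_1$. Hence $\mu(E_m)\to\Lambda(c_1A(m))$ and $\int T\,d\mu\to B$. For $H\ge h$, the Cauchy–Schwarz inequality gives
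$$\|\Delta(\cdot,H)\|^2\le Cc_2^2\,\frac{H^2}{nh^3}\int_0^1T(u)\,\frac{\mu([u-3H,u+3H])}{6H}\,du .$$
The integral never exceeds $m_0+1$. The moving averages of $\omega$ also converge to $\omega$ in $\mathbb L_1$. So there is $H_0>0$, depending on $m_0$, such that the integral is at most $2B$ for $H\le H_0$ and large $n$.

For $h\le H\le H_0$, we get $\|\Delta\|^2\le Cc_2^2H^2h^{2s-2}\le Cc_2^2H^{2s}$. For $H_0<H\le1$, the bound tends to zero uniformly, as $s>1$. Thus (c) holds for large $n$, with $c_2$ independent of $m_0$.

Finally, replacing $\omega$ by its cell averages changes (6.17) by $o(1/(nh))$. Therefore $R_n(g)\ge c(B+o(1))/(nh)$, and
$$\liminf_{n\to\infty}n^{2s/(2s+1)}R_n(g)\ge cB^{2s/(2s+1)},$$
where $c$ does not depend on $m_0$. Letting $m_0\to\infty$ completes the proof. $\square$

## References

[1] Antoniadis, A., Pensky, M. and Sapatinas, T. (2011). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. arXiv:1106.4461.

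[2] Asin, N. and Johannes, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

[3] Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.*, 29, 839–875.

[4] Bertin, K., Fermín, L. and Padrino, M. (2026). Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593.

[5] Brunel, E. and Comte, F. (2009). Cumulative distribution function estimation under interval censoring case 1. *Electron. J. Stat.*, 3, 1–24.

[6] Chagny, G. (2015). Adaptive warped kernel estimators. *Scand. J. Stat.*, 42, 336–360.

[7] Chesneau, C. and Willer, T. (2015). Estimation of a cumulative distribution function under interval censoring "case 1" via warped wavelets. *Comm. Statist. Theory Methods*, 44 (17).

[8] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1, 54–81.

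[9] Coifman, R. and Fefferman, C. (1974). Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.*, 51, 241–250.

[10] Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 30, 63–82.

[11] Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. *Ann. Statist.*, 49, 568–589.

[12] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

[13] Kengne, W. and Mossa Ockegna, E. (2026). Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309.

[14] Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli*, 10, 1053–1105.

[15] Kerkyacharian, G., Picard, D. and Tribouley, K. (1996). $L^p$ adaptive density estimation. *Bernoulli*, 2, 229–247.

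[16] Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

[17] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[18] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

[19] Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. *J. Comput. Graph. Statist.*, 22, 231–245.

[20] Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.*, 12, 917–926.

[21] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[22] Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields*, 107, 467–492.

[23] Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. *Theory Probab. Appl.*, 4, 178–197.

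[24] Yang, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.*, 76, 658–662.
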